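\documentclass[reprint,nofootinbib,notitlepage,amsmath,amssymb,aps,pra,onecolumn]{revtex4-1}
\usepackage{amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\def\ket#1{| #1 \rangle}
\def\bra#1{\langle #1 |}
\def\proj#1{| #1 \rangle\!\langle #1 |}
\def\cH{\mathcal{H}}
\def\cF{\mathcal{F}}
\def\cE{\mathcal{E}}
\def\cW{\mathcal{W}}
\def\cS{\mathcal{S}}
\def\cV{\mathcal{V}}
\def\Var{{\rm Var}}
\def\poly{{\rm poly}}
\def\polylog{{\rm polylog}}
\def\home{{\rm home}}
\def\tO{\widetilde{O}}
\def\tOm{\widetilde{\Omega}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\title{Harmonic Quantum Computing Beyond the Feynman--Kitaev Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We present a way of encoding quantum circuits in Harmony operators that is built on a tree of loosely synchronized clocks. Wiebe, Bocharov, Smolensky, Troyer and Svore proved that Harmonic quantum computers are universal, using terms with $\kappa=4$ binding operators and a gap bound of order $T^{-3}$ for circuits of $T$ gates. The Feynman--Kitaev clock gives a gap of order $T^{-2}$. We obtain a gap of $\tOm(1/(TD))$ for every circuit of size $T$ and depth $D$, with $\kappa=2$, one filler, $\tO(T)$ roles and bounded interaction strength at each role. For circuits of polylogarithmic depth this is a quadratic improvement on the Feynman--Kitaev gap. We also show that it is optimal for that class, up to logarithmic factors, among all few-body Hamiltonians of bounded strength whose ground state displays the output distribution. For dense circuits of any depth it is optimal, in the same sense, among history-state constructions.
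\end{abstract}
\maketitle

\section{Introduction}

This paper studies how sharply a local Harmony operator can single out the state that holds the result of a quantum computation. The setting is the Fock-space approach to language of Wiebe, Bocharov, Smolensky, Troyer and Svore~\cite{WBSTS}, in which a grammar is a Hermitian operator and the grammatical structures are its principal eigenvectors. Their Theorem~2 states that a Harmonic quantum computer whose terms contain $\kappa=4$ binding operators is polynomially equivalent to the circuit model. The cost of this simulation is governed by the spectral gap, which is the margin by which the correct structure beats its competitors. Their proof uses the lattice Hamiltonian of Gosset, Terhal and Vershynina~\cite{GTV}, whose gap bound is of order $T^{-3}$ for a circuit of $T$ gates that fits the lattice.

The gaps of circuit Hamiltonians have been studied at length. The Feynman--Kitaev clock~\cite{KSV,ADKLLR} applies one gate at a time and has a gap of order $T^{-2}$. No tridiagonal clock with constant weight on its two ends does better~\cite{BC}. Space-time constructions give each qubit its own clock, so that gates can act in parallel~\cite{MLM,BT}, but the bound known for general circuits of width $n$ and depth $D$ is $\Omega(n^{-3.09}D^{-2}\log^{-6}n)$~\cite{BCNY}. The tensor-network construction of~\cite{ABN} has no clock and gives $2^{-O(D)}/\poly(nD)$. Two-body interactions, including pure hopping, are known to be sufficient through perturbative gadgets~\cite{KKR,OT,CMP}, and Childs, Gosset and Webb encoded circuits in frustration-free states of hard-core bosons~\cite{CGW}. The gap bounds in these reductions lose further polynomial factors.

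We show that every circuit of size $T$ and depth $D$ can be encoded with $\kappa=2$ and a gap of $1/(TD)$, up to logarithmic factors. To our knowledge this is the first general construction, of any constant locality, that improves polynomially on $T^{-2}$ for circuits of polylogarithmic depth while keeping constant weight on the output. After the model is recalled in Section~\ref{sec:model}, the clock is introduced and analyzed in Section~\ref{sec:tree} and is coupled to a circuit in Section~\ref{sec:encode}. Section~\ref{sec:reduce} lowers $\kappa$ to $2$ by an exact reduction that costs only logarithmic factors. Section~\ref{sec:power} then proves the main result, Theorem~\ref{thm:main}, and the matching upper bounds on the gap.

None of the arguments depends on the linguistic interpretation, and after a change of sign they are statements about the ground state of an XY model with local fields. Two restrictions should be kept in mind. Each role interacts with polylogarithmically many others, but the roles do not lie on a planar lattice as they do in~\cite{GTV}. Also, the gain over $T^{-2}$ comes from parallelism, so that for $D\approx T$ we only recover the Feynman--Kitaev gap up to logarithms, now with $\kappa=2$.

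\section{Quadratic Harmony Operators}
\label{sec:model}

We use the smallest Fock space, with $N$ roles and a single filler. Each role $r$ is then a qubit, with binding operator $a_r^\dagger=\ket{1}\!\bra{0}_r$. Operators on different roles commute, and $(a_r^\dagger)^2=0$, which is the unique binding property of~\cite{WBSTS}. The \emph{gap} of a Harmony operator is the difference between its two largest eigenvalues, counted with multiplicity on the whole Fock space. When the gap is positive we call the principal eigenvector the \emph{maximal state}.

A Harmonic quantum computer~\cite[Definition~4]{WBSTS} is specified by a twice-differentiable family $\cF(s)$, $s\in[0,1]$, of Harmony operators with polynomially bounded norm and derivative. Each term is a product of at most $\kappa$ binding or unbinding operators with an efficiently computable coefficient. The computer can prepare a product of binding operators applied to $\ket{0}$, read occupation numbers, and measure in the eigenbasis of $\cF(s)$ at a cost polynomial in the size and the inverse precision. Since a gap has no meaning until the scale of the weights is fixed, we work with the following class.

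\begin{definition}
A quadratic Harmony operator is an operator $\cH=\sum_{r,r'}w_{rr'}a_r^\dagger a_{r'}$, where $w$ is Hermitian and $\sum_{r'}|w_{rr'}|\le 1$ for every role $r$.
\end{definition}

In the intermediate steps it is easier to count violations than to count Harmony. A \emph{penalty operator with gap $\gamma$} is an operator $K\ge0$ with a one-dimensional kernel, whose other eigenvalues are at least $\gamma$. We always take $\gamma\le1$, and we call the unit vector in the kernel the ground state.

Throughout, $T\ge2$ is the number of gates, $\epsilon\in(0,1)$ is a constant, and $\tO$ and $\tOm$ hide powers of $\log T$. Gates have efficiently computable entries, all qubits start in $\ket{0}$, and every qubit meets some gate. A \emph{path} is a continuous family of operators made of $O(\log T)$ smooth pieces, with efficiently computable coefficients and polynomially bounded derivatives. Reparameterizing each piece by $10s^3-15s^4+6s^5$ makes a path twice differentiable.

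\section{Clock Trees}
\label{sec:tree}

To run $w$ gates in parallel we want $w$ clocks that always show nearly the same time. Their common time must nevertheless diffuse quickly when the clocks are moved one at a time. The best one can hope for is the behavior of a rigid body of $w$ particles, whose center of mass diffuses at rate $1/w$. We achieve this by placing the clocks at the leaves of a complete $4$-ary tree, in which every node holds a clock that ticks twice as finely as those of its children.

Fix an integer $m\ge5$. A configuration $x$ assigns an integer $x_v$ to each node, and it is \emph{synchronized} if
\begin{equation}
0\le 2x_c-x_v\le m\qquad\text{whenever $c$ is a child of $v$.}\label{eq:sync}
\end{equation}
Let $\beta_k(j)=2^{1-k}\binom{k}{j}$, which is zero unless $0\le j\le k$. For $k\ge1$ these numbers sum to one over the $j$ of either parity. Hence
\begin{equation}
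p_x(y)=\beta_m(2y-x)
\end{equation}
is a probability distribution in $y$ for each integer $x$. These are the weights used in B-spline subdivision~\cite{LR}. The \emph{tree distribution with root law $\nu$} draws the root from $\nu$, and then draws the children of each node $v$ independently from $p_{x_v}$.

For a distribution $\pi$ on configurations and a function $f$, define
\begin{equation}
\cE_\pi(f)=\sum_{\{x,x'\}}\min\{\pi(x),\pi(x')\}\,|f(x)-f(x')|^2,
\end{equation}
where the sum is over pairs that differ by one unit at one node. By the Efron--Stein inequality, a bound $\Var\le C\cE$ that holds for each factor of a product distribution holds for the product with the same $C$.

\begin{lemma}\label{lem:tree}
Let $\pi$ be a tree distribution of height at most $m$, whose root law is unimodal and supported on an interval of length at most $R$. Then $\Var_\pi(f)\le C(mR^2+m^4)\,\cE_\pi(f)$ for all $f$, where $C$ is an absolute constant.
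\end{lemma}
\begin{proof}
We first compare $p_x$ with $p_{x+1}$. Put $q_x(y)=\beta_{m-1}(2y-x)$ and $r_x(y)=\beta_{m-2}(2y-x)$. Pascal's rule gives $p_x=(q_x+q_{x+1})/2$ and $q_x=(r_x+r_{x+1})/2$, and by definition $r_{x+2}(y+1)=r_x(y)$. It follows that $q_x,q_{x+1}\le2p_x$ and $r_x,r_{x+2}\le4p_x$. It also follows that, for any function $G$ and $i\in\{0,1\}$,
\begin{equation}
\sum_y\big(q_{x+i}(y)-p_x(y)\big)G(y)=\pm\frac14\sum_y r_x(y)\big(G(y+1)-G(y)\big).\label{eq:parts}
\end{equation}
We will need the sharper estimate
\begin{equation}
\sum_y\frac{u(y)^2}{p_x(y)}\le\chi:=1+\frac5m\qquad\text{for }u\in\{q_x,q_{x+1},r_x,r_{x+2}\}.\label{eq:chi}
\end{equation}
To prove it, write $j=2y-x$. Then $q_{x+1}/p_x=2j/m$ and $r_{x+2}/p_x=4j(j-1)/(m^2-m)$. Under $q_{x+1}$ the variable $j-1$ is a fair binomial with $m-1$ trials, conditioned on its parity. The same holds for $j-2$ under $r_{x+2}$, with $m-2$ trials. With at least three trials, the conditioning does not change the first two moments. The two sums are therefore $(m+1)/m$ and $(m^2+3m-2)/(m^2-m)$, and both are at most $\chi$. The other two cases follow from the reflection $j\mapsto m-j$.

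Now consider a node of height $h$, where leaves have height $0$. Let $\mu_x$ be the law of its proper descendants when the node has value $x$. Let $\tilde\mu_x$ be the law obtained by drawing its four children from $q_x$ instead of $p_x$, and continuing as before below them. Then $\tilde\mu_{x+1}\le16\min\{\mu_x,\mu_{x+1}\}$. Writing $\mu(f)$ for an expectation, we claim that for $i\in\{0,1\}$
\begin{equation}
|\tilde\mu_{x+i}(f)-\mu_x(f)|^2\le A_h\,\cE_{\mu_x}(f),\qquad\text{where } A_0=0,\quad A_{h+1}=\chi^4A_h+16\chi^3.\label{eq:claim}
\end{equation}
This is trivial for $h=0$. Assume it at height $h$, and let $f(y,\omega)=f_y(\omega)$ be a function of the value $y$ of a node of that height and of its descendants $\omega$. Set
\begin{equation}
G(y)=\mu_y(f_y),\qquad I_y=\cE_{\mu_y}(f_y),\qquad J_y=\sum_\omega\min\{\mu_y(\omega),\mu_{y+1}(\omega)\}\,|f_{y+1}(\omega)-f_y(\omega)|^2 .
\end{equation}
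Passing from $\mu_y(f_y)$ to $\mu_{y+1}(f_{y+1})$ by way of $\tilde\mu_{y+1}(f_y)$ and $\tilde\mu_{y+1}(f_{y+1})$ gives
\begin{equation}
|G(y+1)-G(y)|\le\sqrt{A_hI_y}+4\sqrt{J_y}+\sqrt{A_hI_{y+1}}.\label{eq:step}
\end{equation}
Moreover, if $\pi$ is the tree distribution of height $h$ with root law $\nu$, then
\begin{equation}
X+Y\le\cE_\pi(f),\qquad\text{where } X=\sum_y\nu(y)I_y,\quad Y=\sum_y\min\{\nu(y),\nu(y+1)\}J_y.\label{eq:XY}
\end{equation}
Take $\nu=p_x$ and insert~\eqref{eq:step} into~\eqref{eq:parts}. By Cauchy--Schwarz and~\eqref{eq:chi}, both $\sum_yr_x(y)\sqrt{I_y}$ and $\sum_yr_x(y)\sqrt{I_{y+1}}$ are at most $\sqrt{\chi X}$. Since $r_x(y)\le4\min\{p_x(y),p_x(y+1)\}$, we also have $\sum_yr_x(y)\sqrt{J_y}\le2\sqrt Y$. Thus changing the root law of a tree of height $h$ from $p_x$ to $q_{x+i}$ changes the mean of $f$ by at most
\begin{equation}
\tfrac12\sqrt{\chi A_hX}+2\sqrt Y\le\sqrt{(\chi A_h/4+4)\,\cE_\pi(f)}.\label{eq:one}
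\end{equation}

At height $h+1$, the law $\mu_x$ is a product of four such trees. We turn it into $\tilde\mu_{x+i}$ by changing their root laws one at a time. For the change in tree $c$, apply~\eqref{eq:one} with the other three trees held fixed, and then average over those three. By~\eqref{eq:chi}, their current law has a density with second moment at most $\chi^3$ relative to their law under $\mu_x$. By Cauchy--Schwarz the mean of $f$ then changes by at most $\sqrt{\chi^3(\chi A_h/4+4)\,\cE_c}$, where $\cE_c$ is the part of $\cE_{\mu_x}(f)$ that comes from moves in tree $c$. Since $(\sum_c\sqrt{\cE_c})^2\le4\cE_{\mu_x}(f)$, this proves~\eqref{eq:claim} at height $h+1$. For $h\le m$ the recursion gives $A_h\le16h\chi^{4h}\le16e^{20}m$.

Finally, let $C_h(R)$ be the best constant in the inequality $\Var_\pi\le C_h(R)\cE_\pi$ over the distributions of height $h$ allowed in the lemma. We have
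\begin{equation}
\Var_\pi(f)=\Var_\nu(G)+\sum_y\nu(y)\Var_{\mu_y}(f_y).
\end{equation}
If $y_0$ is a mode of $\nu$, then $\nu$ is at least $\nu(y)$ everywhere between $y$ and $y_0$. Hence
\begin{equation}
\Var_\nu(G)\le\sum_y\nu(y)|G(y)-G(y_0)|^2\le R^2\sum_y\min\{\nu(y),\nu(y+1)\}\,|G(y+1)-G(y)|^2,
\end{equation}
which is at most $(6A_h+48)R^2\cE_\pi(f)$ by~\eqref{eq:step} and~\eqref{eq:XY}. Each $\mu_y$ is a product of tree distributions whose root law $p_y$ is unimodal on an interval of length at most $m$. Therefore $C_h(R)\le(6A_h+48)R^2+C_{h-1}(m)$, with $C_{-1}=0$, and the lemma follows.
\end{proof}

The essential point is that $A_h$ is multiplied by only $1+O(1/m)$ at each level. A tick of the parent moves each of four children by half a tick on average, and the cost is quadratic in the displacement. Losing a constant factor per level would have cost a power of the number of leaves.

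\section{Encoding Circuits in Clock Trees}
\label{sec:encode}

We now attach the gates to the leaves. The unary encoding of the clocks and the form of the propagation and input terms follow Kitaev~\cite{KSV}. To distinguish them from the clock qubits, we refer to the qubits of the circuit as wires.

\begin{lemma}\label{lem:encode}
Consider a circuit of $T$ gates and depth $D$, in which each gate acts on at most four wires and each wire meets at most two gates. There is a path of penalty operators $K(s)=\sum_\alpha K_\alpha(s)$ on $\tO(T)$ qubits with gap $\tOm(1/(TD))$. Each term obeys $0\le K_\alpha(s)\le\openone$ and acts on a fixed set of at most $13$ qubits, and each qubit lies in $\polylog(T)$ terms. The ground state of $K(0)$ is $\ket{0\cdots0}$. The ground state of $K(1)$, reduced to the wires, is within trace distance $\epsilon$ of the output of the circuit.
\end{lemma}
\begin{proof}
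Let $H\ge1$ be the least integer with $4^H\ge T/D$, and let $m=\max\{H,5\}$. Split the layers of the circuit so that each has at most $4^H$ gates. This leaves $L\le2D$ layers. Assign the gates of each layer to distinct leaves of a tree of height $H$, and put
\begin{equation}
R=\lceil2/\epsilon\rceil\,2^HLm .
\end{equation}
A configuration is \emph{legal} if it is synchronized and $0\le x_{\rm root}\le R$. By induction on~\eqref{eq:sync}, a node $v$ at depth $d$ then obeys
\begin{equation}
2^{-d}x_{\rm root}\le x_v<2^{-d}x_{\rm root}+m.\label{eq:window}
\end{equation}

Say that a gate in layer $j\in\{1,\ldots,L\}$ is \emph{executed} if the value of its leaf is at least $(L+j)m$. Any two leaves differ by less than $m$, so if a gate is executed then so are all gates in earlier layers. Let $U_x$ be the product of the executed gates, in the order of their layers. Suppose that $x$ and $x'$ are legal and that $x'$ arises by raising one node by one unit. Then $U_{x'}=GU_x$, where $G$ is the newly executed gate, or the identity if there is none. By~\eqref{eq:window}, no gate is executed when $x_{\rm root}\le2^HLm$, and all gates are executed when $x_{\rm root}\ge2^{H+1}Lm$.

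We store each clock in unary, with bit $t$ of node $v$ equal to $1$ exactly when $x_v\ge t$. The root has $R$ bits and a node at depth $d\ge1$ has $2^{-d}R+m$ bits. Bits outside this range are read as the appropriate constants. The total number of bits is $O(2^HR+4^Hm)=\tO(T)$. Given parameters $z_0,\ldots,z_H\in[0,1]$, give a legal configuration the probability
\begin{equation}
\pi(x)\propto\prod_v z_{{\rm height}(v)}^{\,x_v}\prod_{c\text{ child of }v}\binom{m}{2x_c-x_v},\label{eq:pi}
\end{equation}
with $0^0=1$. The penalty operator has four kinds of term.
\begin{enumerate}
\item \emph{Legality.} Diagonal projectors on at most two bits penalize the failure of each of the implications
\begin{equation*}
x_v\ge t+1\Rightarrow x_v\ge t,\qquad x_v\ge t\Rightarrow x_c\ge\lceil t/2\rceil,\qquad x_c\ge t\Rightarrow x_v\ge2t-m,
\end{equation*}
where $c$ is a child of $v$. They all vanish exactly on the legal configurations.
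\item \emph{Propagation.} Take a node $v$, values $t$ and $t+1$ in its range, and values of its parent and children that satisfy~\eqref{eq:sync} with both. These data determine the gate $G$ above, and the factor $\rho$ that~\eqref{eq:pi} gains when $x_v$ is raised from $t$ to $t+1$. We include the projector $P\otimes\Lambda^\dagger\Lambda$, where
\begin{equation}
\Lambda=\frac{\sqrt\rho\,\bra{0}\otimes G-\bra{1}\otimes\openone}{\sqrt{1+\rho}}
\end{equation}
acts on bit $t+1$ of $v$ and on the wires of $G$. The projector $P$ checks the value of each neighbor, using two bits, and checks that bits $t$ and $t+2$ of $v$ are $1$ and $0$.
\item \emph{Input.} For each wire, a two-qubit projector penalizes the value $1$ while the first gate on that wire is not executed.
\item \emph{Pins.} A pinned node has the penalty $\proj{1}$ on its first bit.
\end{enumerate}
A propagation term acts on at most $13$ qubits at an internal node and at most $9$ at a leaf. Each qubit lies in $O(m^5)$ terms.

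The path has stages $h=0,\ldots,H$. In stage $h$, the parameters below height $h$ equal $1$, those above it equal $0$, and all nodes above height $h$ are pinned. The parameter $\sqrt{z_h}$ rises from $0$ to $1$. Consider the span of the legal configurations in which all pinned nodes have value $0$. It is invariant under every term, because the propagation terms of pinned nodes have $\rho=0$ and vanish on it. On its orthogonal complement, the legality terms and pins give $K\ge1$.

On this span, and for $z_h>0$, write a state as $\sum_x\sqrt{\pi(x)}\ket{x}\otimes U_x\ket{f(x)}$. The propagation terms contribute
\begin{equation}
\sum_{\{x,x'\}}\frac{\pi(x)\pi(x')}{\pi(x)+\pi(x')}\,\|f(x)-f(x')\|^2\ge\frac12\cE_\pi(f).
\end{equation}
Here $\pi$ is a product of tree distributions of height $h$. Their root law is proportional to $z_h^y\binom{m}{2y}$ if $h<H$, and to $z_H^y$ on $\{0,\ldots,R\}$ if $h=H$. Both laws are log-concave and hence unimodal. Let $\ket{\pi}=\sum_x\sqrt{\pi(x)}\ket{x}$. By Lemma~\ref{lem:tree}, once the $U_x$ are rotated away, the propagation terms sum to at least $\gamma_0(\openone-\proj{\pi})\otimes\openone$, where $\gamma_0\le1$ and
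\begin{equation}
\gamma_0^{-1}=O(mR^2+m^4)=\tO(4^HL^2)=\tO(TD).
\end{equation}

The rotation leaves the input terms unchanged, since $U_x$ acts trivially on a wire whose first gate is not executed. The rotated operator is therefore block diagonal in the computational basis of the wires. In the all-zero block it has ground state $\ket{\pi}$ and gap $\gamma_0$. In any other block, the input terms dominate the projector $Q$ onto the configurations with no executed gate. The law of the root is nonincreasing, so $p=\bra{\pi}Q\ket{\pi}\ge1/\lceil2/\epsilon\rceil$. The largest eigenvalue of $\proj{\pi}-Q$ is $\sqrt{1-p}$. In such a block, then, $K\ge\gamma_0(1-\sqrt{1-p})\ge\gamma_0p/2$.

Thus $K$ has gap $\tOm(1/(TD))$ and ground state $\sum_x\sqrt{\pi(x)}\ket{x}\otimes U_x\ket{0\cdots0}$. By continuity the same is true at $z_h=0$. Between stages $h$ and $h+1$ we lower the pins at height $h+1$ linearly to zero. They are positive operators that annihilate the ground state at the start of stage $h+1$, so the gap bound holds during this piece as well. At the start of the path $\pi$ is concentrated on $x=0$. At the end the root is uniform on $\{0,\ldots,R\}$, and so all gates are executed with probability at least $1-\epsilon$.
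\end{proof}

\section{Reduction to Two Binding Operators}
\label{sec:reduce}

Perturbative gadgets would give back the factor that has just been gained. We instead use two exact reductions, each of which maps the ground state isometrically. The first expresses every constraint by forbidding product states of two subsystems. The second enforces these prohibitions through the unique binding property.

\subsection{Product constraints}

We call the subsystems tokens, because each will later be represented by one particle.

\begin{definition}
An operator on a tensor product of token spaces $V_\tau$ has product form of size $d$ if it equals
\begin{equation}
\sum_\tau B_\tau+\sum_{(u,v)\in\mathcal{P}}\proj{u}\otimes\proj{v}.
\end{equation}
Here $B_\tau$ acts on $V_\tau$, and $\mathcal{P}$ is a list of pairs of unit vectors that belong to two different tokens. We require that $\dim V_\tau\le d$, that $0\le B_\tau\le d$, and that each token occur in at most $d$ pairs.
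\end{definition}

A transition of one token that is controlled by another is a constraint of this kind, as in the clock of Eldar and Regev~\cite{ER}. In the proof below, each qubit wanders among the terms that contain it, and a term is tested when all of its qubits happen to be present.

\begin{lemma}\label{lem:product}
Let $K(s)$ be the path of Lemma~\ref{lem:encode} and let $\gamma$ be its gap. There is a path of penalty operators $K'(s)$ on $\tO(T)$ tokens, in product form of size $\polylog(T)$ and with gap $\tOm(\gamma)$, along which only the $B_\tau$ vary. The ground state of $K'(0)$ is a product state. Each qubit $i$ has a token of its own with a basis vector $e_i$ such that, for every set $S$ of qubits,
\begin{equation}
\Big\langle\prod_{i\in S}\proj{e_i}\Big\rangle_{K'(1)}=2^{-|S|}\Big\langle\prod_{i\in S}\proj{1}_i\Big\rangle_{K(1)},\label{eq:thin}
\end{equation}
where the brackets denote ground-state expectations.
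\end{lemma}
\begin{proof}
Write $i\in\alpha$ if $K_\alpha$ acts on qubit $i$. Let $g_i\ge1$ be the number of such terms, and let $g=\max_ig_i$. Qubit $i$ becomes a \emph{carrier} token, which holds the qubit together with a position. The position is either $\home$ or one of the terms $\alpha\ni i$. A term $\alpha$ on $k\le13$ qubits becomes a \emph{checker} token. It holds a counter with values $0,\ldots,2k+1$, and $k$ cells with basis $\ket{\bot},\ket{0},\ket{1}$.

If $i$ is the $l$th qubit of $\alpha$, we define two unitaries that act trivially unless carrier $i$ is at position $\alpha$. The unitary $W_{\alpha,2l}$ exchanges $\ket{\bot}$ and $\ket{b}$ in cell $l$ when the carried qubit is $\ket{b}$, for $b\in\{0,1\}$. The unitary $W_{\alpha,2l+1}$ applies a phase of $-1$ when the carried qubit is $\ket{-}$ and the cell is $\ket{1}$. In succession they send $\ket{b}\ket{\bot}$ to $\ket{0}\ket{b}$, which moves the qubit into the cell. For $\lambda\in[0,1]$ the terms are
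\begin{align}
{\rm start}_\alpha&=\proj{0}\otimes(\openone-\proj{\bot\cdots\bot})+(\lambda\ket{0}-\ket{1})(\lambda\bra{0}-\bra{1})\otimes\openone,\nonumber\\
{\rm step}_{\alpha,j}&=\tfrac12\big(\bra{j-1}\otimes W_{\alpha,j}-\bra{j}\otimes\openone\big)^\dagger\big(\bra{j-1}\otimes W_{\alpha,j}-\bra{j}\otimes\openone\big),\qquad 2\le j\le2k+1,\nonumber\\
{\rm test}_\alpha&=\proj{2k+1}\otimes K_\alpha,\nonumber\\
{\rm move}_{i,\alpha}&=\proj{0}\otimes\proj{\theta_{i\alpha}},\qquad\ket{\theta_{i\alpha}}=\frac{\ket{\home}-\sqrt{g_i}\ket{\alpha}}{\sqrt{1+g_i}}.
\end{align}
In each line the first factor is the counter of $\alpha$. In the test, $K_\alpha$ acts on the cells and is extended by zero when a cell holds $\bot$. The vector $\ket{\theta_{i\alpha}}$ is a position state of carrier $i$. The start and test terms act on one token. Each $W_{\alpha,j}$ is a unitary on the cells controlled by an orthonormal basis of one carrier. The step and move terms are therefore sums of projectors onto product vectors, and the total has product form of size $O(g^2)$.

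Now conjugate by $\cW=\prod_\alpha\cW_\alpha$, where $\cW_\alpha=\sum_j\proj{j}\otimes W_{\alpha,j}\cdots W_{\alpha,2}$ and the product is empty for $j\le1$. A carrier cannot be at two positions at once. Hence $\cW_\alpha$ commutes with $\cW_{\alpha'}$, and with all terms labeled by $\alpha'$, whenever $\alpha'\ne\alpha$. It also fixes ${\rm start}_\alpha$ and ${\rm move}_{i,\alpha}$, which are supported on counter values at most $1$. In ${\rm step}_{\alpha,j}$ it replaces $W_{\alpha,j}$ by the identity. From here on all terms are taken in this rotated frame.

Let $P_\alpha$ project onto the checker state proportional to $(\ket{0}+\lambda\sum_{j\ge1}\ket{j})\ket{\bot\cdots\bot}$. Let $Q_i$ project onto the position state $(\ket{\home}+g_i^{-1/2}\sum_{\alpha\ni i}\ket{\alpha})/\sqrt2$. The start and step terms of $\alpha$ act on a space of constant dimension, and for every $\lambda\in[0,1]$ their common kernel is the range of $P_\alpha$. By compactness there is a constant $c>0$ with
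\begin{equation}
{\rm start}_\alpha+\sum_j{\rm step}_{\alpha,j}\ge c\,(\openone-P_\alpha).\label{eq:P}
\end{equation}
The $g_i$ vectors $\theta_{i\alpha}$ lie in the kernel of $Q_i$, and their Gram matrix is at least $g_i/(1+g_i)$. Therefore
\begin{equation}
\sum_{\alpha\ni i}\proj{\theta_{i\alpha}}\ge\tfrac12(\openone-Q_i).\label{eq:Q}
\end{equation}

We also use the following fact. Let $P$ be a projector, let $0\le X,Y\le\openone$, and suppose that $PXP=t\,P\otimes Y$ with $0\le t\le1$, where $Y$ acts on tensor factors other than those of $P$. Then
\begin{equation}
tY\le PXP+(\openone-P)\le2X+3(\openone-P),\label{eq:compress}
\end{equation}
because $\|X^{1/2}P\phi\|^2\le2\|X^{1/2}\phi\|^2+2\|(\openone-P)\phi\|^2$ for every $\phi$. We apply it in three cases.
\begin{enumerate}
\item For $X={\rm move}_{i,\alpha}$ and $P=P_\alpha$, we have $Y=\proj{\theta_{i\alpha}}$ and $t\ge1/(2k+2)$.
\item For $X={\rm test}_\alpha$ and $P=P_\alpha\prod_{i\in\alpha}Q_i$, only the branch with counter $2k+1$ and all $k$ carriers at $\alpha$ contributes. In that branch $\cW_\alpha$ moves the qubits into the cells. Hence $Y$ is $K_\alpha$ acting on the carried qubits, and when $\lambda=1$ we have $t\ge(2k+2)^{-1}(2g)^{-k}$.
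\item Let $\ket{e_i}=\ket{\home}\ket{1}$, and note that $\proj{e_i}$ commutes with $\cW$. For $X=\proj{e_i}$ and $P=Q_i$, we have $Y=\proj{1}_i$ and $t=1/2$.
\end{enumerate}
For $\lambda=1$, summing~\eqref{eq:P}, \eqref{eq:Q} and the first two cases gives
\begin{equation}
\poly(g)\,K'\ge K+\sum_\alpha(\openone-P_\alpha)+\sum_i(\openone-Q_i).\label{eq:dominate}
\end{equation}
The right side is a penalty operator with gap $\gamma$, and every term of $K'$ has zero expectation in its ground state. So $K'$ has the same ground state and gap $\gamma/\poly(g)$. The third case then gives~\eqref{eq:thin}.

It remains to begin from a product state. Hold $K$ at $K(0)$ and add the one-token terms $\proj{e_i}$. By the first and third cases, \eqref{eq:dominate} now holds for every $\lambda$ with $\sum_i\proj{1}_i$ in place of $K$. Since $K(0)\ket{0\cdots0}=0$, all terms again vanish on the ground state of the right side. At $\lambda=0$ this is a product state, and $\cW$ acts trivially on it. The path first raises $\lambda$ from $0$ to $1$, then lowers the added terms to zero, and then follows $K(s)$.
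\end{proof}

\subsection{Constraints from unique binding}

Two bosons that enter the two ports of a beam splitter leave by the same port~\cite{HOM}. If no port can hold two bosons, that pair of inputs is forbidden, and no interaction term is needed to say so. The use of hard-core repulsion to impose constraints on frustration-free states is due to Childs, Gosset and Webb~\cite{CGW}. The version below is isometric, loses a factor in the gap that is independent of the number of particles, and does not require that number to be fixed in advance.

\begin{lemma}\label{lem:boson}
Let $K'(s)$ be a path of penalty operators on $N_0$ tokens, in product form of size $d$ and with gap $\gamma$, along which only the $B_\tau$ vary. Suppose that the ground state of $K'(0)$ is a product state. Then there is a path $\cF(s)$ of quadratic Harmony operators on $O(d^2N_0)$ roles with gap $\gamma/\poly(d)$, in which each role interacts with $O(d^2)$ others. The maximal state of $\cF(0)$ is a product of binding operators applied to $\ket{0}$. Each basis vector $e$ of each token has a role $r(e)$ such that, for every set $S$ of basis vectors of distinct tokens,
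\begin{equation}
\Big\langle\prod_{e\in S}a^\dagger_{r(e)}a_{r(e)}\Big\rangle_{\cF(1)}=2^{-|S|}\Big\langle\prod_{e\in S}\proj{e}\Big\rangle_{K'(1)},\label{eq:thin2}
\end{equation}
where the left side is evaluated in the maximal state.
\end{lemma}
\begin{proof}
Let $V=\bigoplus_\tau V_\tau$ and $B=\bigoplus_\tau B_\tau$. Call $(u,v)$ \emph{forbidden} if it belongs to $\mathcal{P}$ or is an unordered pair of distinct basis vectors of one token. We introduce one role $r$ for each vector $\xi_r\in V$ in the following list. For each basis vector $e$ we take $e/\sqrt2$, and this role is $r(e)$. For each forbidden pair we take the two vectors $\delta(u\pm v)$, where $\delta^2=1/(8d)$. Such a pair contributes $2\delta^2(\proj{u}+\proj{v})$ to $\sum_r\proj{\xi_r}$. The sum so far is therefore block diagonal in the tokens and at most $\openone$. For each token we append the columns of the square root of the remainder, so that
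\begin{equation}
\sum_r\proj{\xi_r}=\openone .
\end{equation}
The map $M:V\to\mathbb{C}^N$ given by $(Mu)_r=\langle\xi_r|u\rangle$ is then an isometry. Each $\xi_r$ involves at most two tokens, and each token is involved in $O(d^2)$ roles. With a number $\eta>0$ to be chosen below, set
\begin{equation}
K''=\sum_{r,r'}\big(\openone-MM^\dagger+MBM^\dagger-\eta\openone\big)_{rr'}\,a_r^\dagger a_{r'}+\eta N_0 .
\end{equation}

To analyze $K''$, regard our Fock space as the subspace $\cS$ of the bosonic Fock space over $\mathbb{C}^N$ in which no role is occupied twice. The bosonic annihilation operators $c_r$ preserve $\cS$ and agree with $a_r$ on it. For $u\in V$, let $b(u)=\sum_r\langle u|\xi_r\rangle c_r$ be the annihilation operator of the mode $Mu$. Then
\begin{equation}
c_r=b(\xi_r)+o_r,
\end{equation}
where $o_r$ annihilates a mode orthogonal to the range of $M$. The operator $N_{\rm out}=\sum_ro_r^\dagger o_r$ counts the particles outside that range. Let $n_\tau$ count the particles in $MV_\tau$, let $\hat N=N_{\rm out}+\sum_\tau n_\tau$, and let $\hat B\ge0$ be the second quantization of $MBM^\dagger$. As quadratic forms on $\cS$,
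\begin{equation}
K''=N_{\rm out}+\hat B-\eta(\hat N-N_0).
\end{equation}

The main step is to show that on $\cS$ the operator $N_{\rm out}$ controls the quartic operator
\begin{equation}
\cV=\sum_{(u,v)\in\mathcal{P}}\big(b(u)b(v)\big)^\dagger b(u)b(v)+\sum_\tau n_\tau(n_\tau-1).
\end{equation}
For $\phi\in\cS$, unique binding gives $c_r^2\phi=0$, and so $b(\xi_r)^2\phi=-(b(\xi_r)+c_r)\,o_r\phi$. The operator in parentheses is a combination of $O(d^2)$ of the $c_{r'}$ with bounded coefficients, so its norm on $\cS$ is $O(d^2)$. Hence $\sum_r\|b(\xi_r)^2\phi\|^2\le\poly(d)\bra{\phi}N_{\rm out}\ket{\phi}$. On the other hand,
\begin{equation}
b(e)^2=2\,b(e/\sqrt2)^2,\qquad 4\delta^2\,b(u)b(v)=b(\delta(u+v))^2-b(\delta(u-v))^2,
\end{equation}
and $n_\tau(n_\tau-1)=\sum_{e,e'}(b(e)b(e'))^\dagger b(e)b(e')$, where the sum is over the basis of $V_\tau$. Thus for some $C=\poly(d)\ge1$,
\begin{equation}
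\bra{\phi}\cV\ket{\phi}\le C\bra{\phi}N_{\rm out}\ket{\phi}\qquad\text{for all }\phi\in\cS.\label{eq:control}
\end{equation}

Choose $\eta=1/(2C+2)$. The operator $K''$ conserves $\hat N$, so we treat each particle number separately. With fewer than $N_0$ particles, clearly $K''\ge\eta$. Since $n-1\le n(n-1)$ for every integer $n$, \eqref{eq:control} gives $\hat N-N_0\le(C+1)N_{\rm out}$ as forms on $\cS$. With more than $N_0$ particles we therefore have $K''\ge\eta(\hat N-N_0)\ge\eta$.

Now take exactly $N_0$ particles, and let $\Pi$ project onto $N_{\rm out}=0$ in the bosonic space. The positive operator $\hat B+\cV$ commutes with $\Pi$ and with every $n_\tau$. Within the range of $\Pi$, the block in which all $n_\tau=1$ is a copy of $\bigotimes_\tau V_\tau$, and there $\hat B+\cV$ equals $K'$. In every other block some $n_\tau\ge2$, so that $\cV\ge2$. On the range of $\Pi$, then, $\hat B+\cV$ has gap $\gamma$, and its ground state $\psi$ is the image of that of $K'$.

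The state $\psi$ is annihilated by $b(u)b(v)$ whenever $(u,v)\in\mathcal{P}$ or $u$ and $v$ lie in the same token. Hence $c_r^2\psi=b(\xi_r)^2\psi=0$ for every $r$. So $\psi\in\cS$, and it has zero penalty under $K''$. Let $\phi\in\cS$ be a unit vector with $N_0$ particles that is orthogonal to $\psi$, and put $E=\bra{\phi}N_{\rm out}+\hat B\ket{\phi}$. Then $\Pi\phi$ is orthogonal to $\psi$ and $\|\Pi\phi\|^2\ge1-E$, so
\begin{equation}
\gamma(1-E)\le\bra{\phi}\Pi(\hat B+\cV)\Pi\ket{\phi}\le\bra{\phi}\hat B+\cV\ket{\phi}\le CE .
\end{equation}
Thus $E\ge\gamma/(C+1)$, and $K''$ is a penalty operator with ground state $\psi$ and gap $\eta\gamma$. Equation~\eqref{eq:thin2} holds because $c_{r(e)}$ acts as $b(e)/\sqrt2$ when $N_{\rm out}=0$.

We still have to connect $K''(0)$ to an operator whose ground state is a basis state. Let $\bigotimes_\tau\varphi_\tau$ be the ground state of $K'(0)$. The vectors $M\varphi_\tau$ have disjoint supports. Indeed, a role shared by two tokens comes from a pair $(u,v)\in\mathcal{P}$, and for such a pair $\langle u|\varphi_\tau\rangle\langle v|\varphi_{\tau'}\rangle=0$. Each support has at most $\sigma=O(d^2)$ roles.

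Consider one support and a unit vector $\zeta$ on it, and let $b=\sum_r\bar\zeta_ra_r$. For a normalized state $\phi$ of $k$ particles on this support, write $\phi(A)$ for the amplitude of the occupied set $A$, and put $\omega=\sum_A|\phi(A)|^2\sum_{r\in A}|\zeta_r|^2$. We have
\begin{equation}
\|b\phi\|^2=\sum_{|A|=k-1}\Big|\sum_{r\notin A}\bar\zeta_r\,\phi(A\cup\{r\})\Big|^2 .
\end{equation}
Applying Cauchy--Schwarz to the inner sum against the vector $(\zeta_r)_{r\notin A}$ bounds this by $k-(k-1)\omega$. Applying it against the all-ones vector gives the bound $\sigma\omega$. Together these imply $(1+1/\sigma)\|b\phi\|^2\le k$ for $k\ge2$. Consequently, if $b_\tau$ denotes $b$ for $\zeta=M\varphi_\tau$, then
\begin{equation}
K_*=\sum_ra_r^\dagger a_r-\Big(1+\frac1\sigma\Big)\sum_\tau b_\tau^\dagger b_\tau+\frac{N_0}{\sigma}
\end{equation}
is a penalty operator with gap $1/\sigma$ and ground state $\prod_\tau b_\tau^\dagger\ket{0}$. This is also the ground state of $K''(0)$, so linear interpolation between the two keeps the smaller of their gaps. The bound for $K_*$ holds for any unit vectors on these supports. We may therefore begin with each vector concentrated on one role, and rotate it to $M\varphi_\tau$, up to a phase, along a great circle.

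Finally, drop the constant terms, change the sign, and divide by a bound $\poly(d)$ on the absolute row sums of the coefficients. The result is $\cF(s)$.
\end{proof}

\section{Computational Power of Quadratic Harmony Operators}
\label{sec:power}

We can now combine the three constructions. The output distribution of a circuit is the distribution obtained by measuring all of its qubits in the computational basis.

\begin{theorem}\label{thm:main}
Fix $\epsilon\in(0,1)$. From any circuit of $T$ two-qubit gates and depth $D$, with arbitrary connectivity, one can construct in polynomial time a path $\cF(s)$ of quadratic Harmony operators with the following properties.
\begin{enumerate}
\item There are $\tO(T)$ roles and one filler, and each role interacts with $\polylog(T)$ others.
\item For every $s\in[0,1]$, the gap of $\cF(s)$ on the whole Fock space is $\tOm(1/(TD))$.
\item The maximal state of $\cF(0)$ is a product of binding operators applied to $\ket{0}$.
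\item The qubits $i$ of the circuit are assigned disjoint sets $R_i$ of $O(\log T)$ roles. Measure the occupation numbers in the maximal state of $\cF(1)$, and let the bit $y_i$ record whether some role in $R_i$ is occupied. Then the law of $y$ is within total variation distance $\epsilon$ of the output distribution.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $n\le2T$ be the number of qubits, and choose $\ell=O(\log T)$ with $n(3/4)^\ell\le\epsilon/2$. Append CNOT gates that make $\ell$ copies of each output bit. Then, as in~\cite{OT}, merge each gate with a swap of its two outputs onto two fresh wires. The new circuit has size $\tO(T)$ and depth $\tO(D)$. Its gates act on four wires, and each wire meets at most two gates.

Apply Lemma~\ref{lem:encode} with error $\epsilon/2$, and then Lemmas~\ref{lem:product} and~\ref{lem:boson}. This gives the first three properties. Let $R_i$ consist of the roles $r(e_j)$, where $j$ runs over the $\ell$ wires that finally hold the copies of output bit $i$. The law of a collection of bits is determined by the expectations of their products. By~\eqref{eq:thin} and~\eqref{eq:thin2}, the occupations of these roles can therefore be sampled as follows: measure the wires in the ground state of $K(1)$, and keep each $1$ independently with probability $1/4$. The measurement is within distance $\epsilon/2$ of the ideal one. In the ideal case, the probability that some output bit loses all $\ell$ of its copies is at most $\epsilon/2$.
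\end{proof}

\begin{corollary}
Harmonic quantum computers with $\kappa=2$, one filler and commuting binding operators are polynomially equivalent to the circuit model. To simulate a circuit of size $T$ and depth $D$, it suffices to use $\tO(T)$ roles and to measure Harmony with a resolution of $\tOm(1/(TD))$.
\end{corollary}
\begin{proof}
We use the Zeno argument of~\cite{WBSTS}. Let $\gamma$ be the gap in Theorem~\ref{thm:main} and let $v=\max_s\|\dot\cF(s)\|/\gamma$, which is polynomial in $T$. The maximal state moves with speed at most $v$. Prepare it at $s=0$, and measure $\cF(s)$ with resolution $\gamma/3$ at $s=1/k,2/k,\ldots,1$, repeating each measurement logarithmically many times to suppress its failure probability. Each step leaves the maximal state with probability at most $(v/k)^2$, so $k=O(v^2/\epsilon)$ steps suffice. Conversely, $\cF(s)$ is a two-local qubit Hamiltonian, and a circuit can perform these measurements by Hamiltonian simulation and phase estimation.
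\end{proof}

The same operators define quantum Boltzmann machines. If there are $N$ roles and $\beta\ge(N+\log(1/\epsilon))/\gamma$, then the state proportional to $e^{\beta\cF(1)}$ has weight at most $\epsilon$ outside the maximal state.

\subsection{Limits on further improvement}

The value $\kappa=2$ cannot be lowered in Theorem~\ref{thm:main}. With $\kappa=1$ every term acts on one role, so a nondegenerate maximal state is a product state and the bits $y_i$ are independent.

The gap is limited by a standard sum rule, which says that a large fluctuation in the ground state produces a low-lying excitation~\cite{HvdL}. Related bounds for history states and cat states appear in~\cite{CB,ABHHT}. We give the short argument in the form that we need.

\begin{theorem}\label{thm:limit}
Let $\cH=\sum_\alpha\cH_\alpha$ act on any number of qubits and have gap $\gamma>0$. Suppose that each term is Hermitian and acts on at most $k$ qubits, and that the norms of the terms at each qubit sum to at most $1$. Measure the maximal state in the computational basis.
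\begin{enumerate}
\item Let $y_1,\ldots,y_n$ be bits that are determined by disjoint sets of at most $\ell$ qubits each. If $y=0^n$ and $y=1^n$ each have probability at least $1/4$, then $\gamma\le4k^2\ell/n$.
\item Let each gate of an $n$-qubit circuit of $T$ two-qubit gates have its own flag qubit. Suppose that the set of flagged gates always contains the predecessors of its members, and that the empty set and the full set each have probability at least $p$. Then $\gamma\le k^2n/(pT^2)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\psi$ be the maximal state and $E$ its Harmony. For any Hermitian $A$,
\begin{equation}
\gamma\,\Var_\psi(A)\le\bra{\psi}A(E-\cH)A\ket{\psi}=\frac12\sum_\alpha\bra{\psi}[A,[A,\cH_\alpha]]\ket{\psi}.\label{eq:sum}
\end{equation}
If $A$ is a sum of projectors with disjoint supports, then at most $k$ of them meet $\cH_\alpha$, and so $\|[A,[A,\cH_\alpha]]\|\le k^2\|\cH_\alpha\|$. For the first claim take $A=\sum_iy_i$. Its variance is at least $n^2/8$, and the right side of~\eqref{eq:sum} is at most $k^2n\ell/2$.

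For the second claim let $A$ count the flagged gates, so that its variance is at least $pT^2/2$. Write $\psi=\sum_I\psi_I$, where $I$ is the flagged set. The \emph{frontier} of $I$ consists of the maximal gates in $I$ and the minimal gates outside it. The gates within each of these two families act on disjoint qubits, so the frontier has at most $n$ gates.

If $I\ne J$ both occur, then they differ at a frontier gate of $I$. Indeed, one may take a minimal element of $J\setminus I$, or a maximal element of $I\setminus J$ if the former set is empty. By symmetry they also differ at a frontier gate of $J$. Let $P_\alpha$ project onto the sets $I$ for which $\cH_\alpha$ acts on the flag of a frontier gate. The double commutator has no matrix elements with $I=J$, so in the $\alpha$th term of~\eqref{eq:sum} we may replace $\psi$ by $P_\alpha\psi$. The right side is then at most $\frac12k^2\sum_\alpha\|\cH_\alpha\|\,\|P_\alpha\psi\|^2\le k^2n/2$.
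\end{proof}

A cat state on $n$ qubits is prepared by $T=n-1$ gates in depth $O(\log n)$. By the first claim, for $\epsilon\le1/4$ any encoding of this circuit with the fourth property of Theorem~\ref{thm:main} has gap $O(\log T/T)$, however many roles it uses. Theorem~\ref{thm:main} is therefore optimal, up to logarithms, for the class of circuits of polylogarithmic depth. For a circuit of any depth whose layers are full, so that $T=nD/2$, the second claim gives $\gamma=O(1/(TD))$ when $p$ is constant. This covers Feynman--Kitaev and space-time history states with unary clocks, and it is attained up to logarithms by Lemma~\ref{lem:encode}.

The authors of~\cite[Section~6.2]{ABHHT} remark that they know of no local Hamiltonian with gap $\Omega(1/n)$ whose ground state is close to a cat state. Lemma~\ref{lem:encode} gives one with gap $\tOm(1/n)$, provided that ancillas may be traced out and geometric locality is not required.

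\section{Conclusion}

We have shown that the universality theorem for Harmonic quantum computers holds with two binding operators per term, a nearly linear number of roles and a gap of $\tOm(1/(TD))$. The larger gap comes from a tree of clocks that stays synchronized and still diffuses almost as fast as the sum rule allows. The reduction to $\kappa=2$ preserves this gap because the unique binding property supplies the interactions exactly.

Several questions remain. Theorem~\ref{thm:limit} concerns encodings that display the whole output or that record which gates have been executed. It does not exclude a larger gap when only one output bit is wanted and the computation is stored in some other way. We also do not know the best gap when the roles are confined to a lattice of fixed dimension. Finally, the Boltzmann machines obtained here need an inverse temperature that grows with the circuit, so the question of universality at constant temperature, raised in~\cite{BCL}, is not addressed by our methods.

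\end{document}
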